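\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\usepackage[margin=1in]{geometry}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\loss}{\mathcal{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ratio}{\operatorname{ratio}}
\newcommand{\net}{\operatorname{net}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\textbf{Exact Divergence Maximization in Polynomial Time\\ for Bounded Densities and Nonredundant Levels}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Suppose a fixed number of sensors quantize dependent observations to a fixed number of levels, with the aim of maximizing the Kullback-Leibler divergence between two hypotheses.
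The standard design method, the Flynn and Gray algorithm, only guarantees a local maximum.
We prove that the global problem is tractable under two conditions: both joint mass functions are within a constant factor of uniform, and removing any one level lowers the optimal divergence by at least a constant $\eta>0$.
A deterministic algorithm then produces, in polynomial time, a list that contains every optimal rule.
No independence, smoothness, uniqueness, or margin assumption is made.
The degree of the running time is polynomial in $1/\eta$, and under the exponential time hypothesis polynomial growth is necessary.
Dropping either condition makes the problem NP-hard, and minimizing the probability of error is NP-hard even when both hold.
Under the same conditions, empirical divergence maximization from $n$ samples has expected loss $\mathcal{O}(n^{-1/2}+N/n)$, where $N$ is the alphabet size of a single sensor.
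\end{abstract}

\section{Introduction}\label{sec:intro}
A quantizer that feeds a detector should keep the two hypotheses distinguishable.
A classical way to design one is to maximize a divergence between the two distributions of its output~\cite{poor}.
The Kullback-Leibler (KL) divergence is a natural choice, since it is the error exponent of a Neyman-Pearson test on repeated quantized observations.

Lexa~\cite{lexa} formulated an empirical version of this design problem, called empirical divergence maximization (EDM), using the variational representation of Nguyen, Wainwright and Jordan~\cite{nwj}.
The observation space is divided into many small cells, and one searches for the best labeling of the cells.
The error analysis in~\cite{lexa} concerns a global maximizer.
The search, however, is carried out by the alternating algorithm of Flynn and Gray~\cite{flynn}, which may stop at a local one.
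In this paper we ask when the global maximizer can be computed.

For one sensor the answer is known.
Some optimal rule thresholds the likelihood ratio~\cite{tsitsiklis}, and dynamic programming finds the thresholds~\cite{kurkoski}.
But the Flynn and Gray algorithm comes from the study of several sensors with correlated observations~\cite{flynn,longo}, and in that setting the threshold structure is lost.
Tsitsiklis and Athans~\cite{athans} proved that minimizing the probability of error is NP-hard for two dependent one-bit sensors (see also~\cite{hanna}).
A similar difficulty arises for one sensor when the detector has side information, as in the quantization of a channel with many inputs.
Exact search over separating hyperplanes~\cite{burshtein} then has an exponent that grows with the number of inputs, and the problem with an unrestricted number of levels is hard to approximate~\cite{cicalese}.

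When the densities are bounded, as they are in~\cite{lexa}, one can turn to approximation schemes for dense problems~\cite{akk,frieze} or for Bregman clustering~\cite{ackermann}.
For $k$-means, stronger approximation results are known if the last cluster is assumed to be useful~\cite{orss,awasthi}.
The schemes that reach an arbitrary accuracy $\epsilon$ take time exponential in a power of $1/\epsilon$, so they do not yield exact solutions in polynomial time.
We show that boundedness and usefulness of the levels together do yield them.

To formalize the problem, let $P$ and $Q$ be distributions on a finite set $\X=\X_0\times\X_1\times\dots\times\X_K$, with densities $p$ and $q$ relative to a product probability measure $\mu=\mu_0\times\dots\times\mu_K$ of full support.
Sensor $k\geq1$ observes $x_k$ and transmits $\gamma_k(x_k)\in\{1,\dots,L_k\}$.
The detector also sees $x_0$; if there is no side information, $\X_0$ is a single point.
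A quantization rule is thus a map
\[
\gamma(x)=(x_0,\gamma_1(x_1),\dots,\gamma_K(x_K))\in\Z:=\X_0\times\prod_{k=1}^K\{1,\dots,L_k\}.
\]
It induces probability mass functions (pmfs) $P_\gamma$ and $Q_\gamma$ on $\Z$, and we wish to maximize
\[
D(\gamma):=\sum_{z\in\Z}Q_\gamma(z)\,f\Bigl(\frac{P_\gamma(z)}{Q_\gamma(z)}\Bigr).
\]
Here $f(1)=0$, and $f''$ is continuous and positive on $(0,\infty)$.
The KL divergence is the case $f(r)=r\log r$; the $\chi^2$ and squared Hellinger divergences are also covered.
Let $1/N$ be the smallest mass that any $\mu_k$, $k\geq1$, gives to a letter.
For uniform $\mu$, $N$ is the largest alphabet size of a sensor.

Assume that $K$ and $L=(L_1,\dots,L_K)$ are fixed, that $p$ and $q$ lie between fixed positive constants, and that removing any one level costs at least $\eta$.
We prove the following.
(i) A list of $N^{\mathrm{poly}(1/\eta)}$ rules containing every optimal rule can be constructed in time polynomial for fixed $\eta$ (Theorem~\ref{thm:main}).
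(ii) Neither of the last two assumptions can be dropped unless $\mathrm{P}=\mathrm{NP}$, and under the exponential time hypothesis the exponent must grow polynomially in $1/\eta$ (Theorem~\ref{thm:hard}).
(iii) The probability of error remains NP-hard to minimize under the same assumptions (Theorem~\ref{thm:hard}).
Replacing it by a divergence, usually a matter of analytical convenience, therefore changes the complexity of the design problem.
(iv) For uniform $\mu$ and no side information, the error of EDM decays at a rate that depends on the alphabet of one sensor rather than on the joint alphabet (Theorems~\ref{thm:est} and~\ref{thm:approx}).

Several ingredients have precedents.
Levrard~\cite[Prop.~4]{levrard} showed that an optimal $k$-means codebook has little mass near its Voronoi boundaries, and a related gain from moving points between clusters underlies Hartigan's method~\cite{telgarsky}.
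Lemma~\ref{lem:margin} is an analogue for near-optimal rules and dependent sensors.
Karpinski and Schudy~\cite{karpinski} obtain approximation schemes by fixing the variables whose best value is clear and treating the others separately.
Enumerating a leading singular subspace is also a known device~\cite{frieze,kolla}.
The new step is Lemma~\ref{lem:halve}: the distance to an unknown optimal rule can be halved with a bounded number of guesses, and the bound is the same at every scale.

\section{Divergence Maximization with Several Sensors}\label{sec:setup}
Write $D^*(L)$, or just $D^*$, for the optimal divergence, and $\loss(\gamma):=D^*-D(\gamma)$ for the divergence loss of a rule.
Let $L-e_k$ denote $L$ with $L_k$ reduced by one.

\medskip
\noindent\textbf{Condition 1.} For some $B\geq1$, $\;1/B\leq p(x),q(x)\leq B$ for all $x\in\X$.

\medskip
\noindent\textbf{Condition 2.} For some $0<\eta\leq1$, $\;D^*(L-e_k)\leq D^*(L)-\eta$ whenever $L_k\geq2$.

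\medskip
Condition 1 is the boundedness condition of~\cite{lexa}.
Condition 2 is an additive form of the condition in~\cite{orss,awasthi}, and it replaces the margin condition of~\cite{lexa}.
It allows many optimal rules, and it allows suboptimal rules with arbitrarily small loss.
For two one-bit sensors without side information, whose marginals are the same under both hypotheses, it simply says $D^*\geq\eta$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K,L,B,f$ and may change from line to line.
The distance between two rules is
\[
\dist(\beta,\gamma):=\max_{1\leq k\leq K}\mu_k\{\beta_k\neq\gamma_k\}.
\]
A subscript $-k$ means that coordinate $k$ is omitted.

\subsection{Expressing divergence using scores}
Let $I=[(2B)^{-2},(2B)^2]$, and call a map $r:\Z\to I$ a \emph{table}.
Replacing $f$ by its tangents, as in~\cite{nwj,lexa}, define
\[
\ell(x,t):=f'(t)\,p(x)+\bigl(f(t)-tf'(t)\bigr)q(x),\qquad
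D(\gamma,r):=\int\ell\bigl(x,r(\gamma(x))\bigr)\,d\mu(x).
\]
Under Condition 1, $\ell$ is bounded by $C$ and is $C$-Lipschitz in $t\in I$.
For the KL divergence, $D(\gamma,r)=1+\int\log\phi\,dP-\int\phi\,dQ$ with $\phi=r\circ\gamma$, which is the objective in~\cite{lexa}.

For real functions $\widetilde P,\widetilde Q$ on $\Z$, let $\ratio(\widetilde P,\widetilde Q)$ be the table whose entry at $z$ is the point of $I$ nearest to $\widetilde P(z)/\widetilde Q(z)$ if $\widetilde Q(z)>0$, and is $1$ otherwise.
Put $r_\gamma=\ratio(P_\gamma,Q_\gamma)$, so that $P_\gamma=r_\gamma Q_\gamma$.
The difference $D(\gamma)-D(\gamma,r)$ equals $\sum_zQ_\gamma\,[f(r_\gamma)-f(r)-f'(r)(r_\gamma-r)]$.
Taylor's theorem therefore gives
\begin{equation}\label{eq:bregman}
c\sum_{z}Q_\gamma(z)\bigl(r_\gamma(z)-r(z)\bigr)^2\leq D(\gamma)-D(\gamma,r)\leq C\sum_{z}Q_\gamma(z)\bigl(r_\gamma(z)-r(z)\bigr)^2 .
\end{equation}

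When sensor $k$ is singled out, we write $z=(j,y)$, where $j$ is its label and $y=\gamma_{-k}(x_{-k})$ collects $x_0$ and the other labels.
The \emph{score} of label $j$ at the letter $x_k$ is
\[
u_k^{\gamma,r}(x_k,j):=\int\ell\bigl(x,r(j,\gamma_{-k}(x_{-k}))\bigr)\,d\mu_{-k}(x_{-k}).
\]
For fixed $r$ it does not depend on $\gamma_k$, and
\begin{equation}\label{eq:score}
D(\gamma,r)=\int u_k^{\gamma,r}(x_k,\gamma_k(x_k))\,d\mu_k(x_k).
\end{equation}
We write $u^\gamma$ for $u^{\gamma,r_\gamma}$.
The Flynn and Gray algorithm alternates between setting $r=r_\gamma$ and giving each letter of a sensor its highest scoring label.

\subsection{Near-optimal quantization rules}
Define the \emph{margin} of a letter by
\[
M_k^\gamma(x_k):=u_k^\gamma(x_k,\gamma_k(x_k))-\max_{j\neq\gamma_k(x_k)}u_k^\gamma(x_k,j).
\]
Let the \emph{gap} $G_k^\gamma(x_k)\geq0$ be the difference between the two largest entries of $u_k^\gamma(x_k,\cdot)$.
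Both are $+\infty$ if $L_k=1$.
At a fixed point of the Flynn and Gray algorithm, all margins are nonnegative.
Global optimality forces more: few margins can be small.

\begin{lemma}\label{lem:margin}
Suppose Conditions 1 and 2 hold and $\loss(\gamma)\leq\eta/2$.
Then for every $k\geq1$, each label of $\gamma_k$ has $\mu_k$-mass at least $c\eta$, and
\begin{equation}\label{eq:margin}
\mu_k\{M_k^\gamma\leq t\}\leq C\Bigl(\frac{t}{\eta}+\sqrt{\frac{\loss(\gamma)}{\eta}}\Bigr)\qquad\text{for all }t\geq0.
\end{equation}
\end{lemma}

The reason is that moving a set of mass $\lambda$ between two labels whose scores differ by at most $t$ costs at most $\lambda t$, while updating the table afterwards gains at least $c\eta\lambda^2$.
The gain comes from $f''>0$, and it has no counterpart for the probability of error.
We also need to know how the scores respond to errors.

\begin{lemma}\label{lem:stable}
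Under the assumptions of Lemma~\ref{lem:margin}, for every rule $\beta$ and every $\tilde r=\ratio(\widetilde P,\widetilde Q)$,
\begin{equation}\label{eq:stable}
\norm{u^{\beta,\tilde r}-u^\gamma}_\infty\leq C\dist(\beta,\gamma)+\frac{C}{\eta}\bigl(\norm{\widetilde P-P_\gamma}_1+\norm{\widetilde Q-Q_\gamma}_1\bigr).
\end{equation}
In particular, $\norm{u^\beta-u^\gamma}_\infty\leq C_1\dist(\beta,\gamma)/\eta$ for a constant $C_1=C_1(K,L,B,f)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Solving for the optimal rule}\label{sec:alg}
The input consists of rational arrays $\mu,p,q$.
We assume that $f$ and $f'$ can be evaluated on compact intervals to $b$ bits in time polynomial in $b$.

\begin{theorem}[Global maximization]\label{thm:main}
Fix $K,L,B,f$, suppose Conditions 1 and 2 hold, and let $a=C\eta^{-6}\log(2/\eta)$.
Given $\eta$ and $0<\delta\leq1$, a deterministic algorithm constructs a list of at most $(2/\delta)^a$ rules such that every rule $\gamma$ with $\loss(\gamma)\leq c\eta^5\delta^2$ is within distance $\delta$ of a listed rule.
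Its running time is $(2/\delta)^a$ times a polynomial in the input size.
In particular:
\begin{enumerate}
\item[(a)] For $\delta=1/(2N)$, the list has at most $(4N)^a$ members and contains every optimal rule.
\item[(b)] For $0<\epsilon\leq1$, a rule with loss at most $\epsilon$ can be found in time $(C/\epsilon)^a$ times a polynomial in the input size, however small the masses of $\mu$ are.
\end{enumerate}
\end{theorem}

To extract an optimal rule in (a), one compares the divergences of the listed rules.
If these real numbers are only evaluated to $b$ bits, the selected rule has loss $\mathcal{O}(2^{-b})$.

\subsection{A branching Flynn and Gray step}\label{sec:step}
Suppose we hold a rule $\beta$ within distance $\delta$ of an unknown optimal rule $\gamma$, and regard $\eta$ as a constant for the moment.
By Lemma~\ref{lem:stable} we know the scores of $\gamma$ to within $\mathcal{O}(\delta)$.
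By Lemma~\ref{lem:margin} this determines $\gamma$ except on a known set of mass $\mathcal{O}(\delta)$.
The constants are large, so this step alone need not bring us closer to $\gamma$.
However, the undecided letters influence one another through a bounded kernel on a set of measure $\mathcal{O}(\delta^2)$.
To the accuracy required, such a kernel has bounded rank, with a bound independent of $\delta$.
We can therefore enumerate its possible effects.

To make this precise, put $\zeta=C_1\delta/\eta$ and $U_k=\{G_k^\beta\leq2\zeta\}$.
Let $\beta'_k$ equal $\beta_k$ on $U_k$, and let it equal the highest scoring label under $u_k^\beta$ elsewhere.
For $0\leq k\leq K$, let $W_k$ be the set of $x_{-k}$ such that $x_l\in U_l$ for some $l\notin\{0,k\}$.
For a rule $\alpha$ and a label vector $j=(j_l)_{l\notin\{0,k\}}$, define
\[
w_k^\alpha(x_{-k},j):=\prod_{l\notin\{0,k\}}\one\{\alpha_l(x_l)=j_l\}-\prod_{l\notin\{0,k\}}\one\{\beta'_l(x_l)=j_l\}.
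\]
If each $\alpha_l$ agrees with $\beta'_l$ outside $U_l$, then $w_k^\alpha$ vanishes outside $W_k$.
For such $\alpha$ and any table $\tilde r$,
\begin{align}
(P_\alpha,Q_\alpha)&=(P_{\beta'},Q_{\beta'})+\mu_0\cdot T_0w_0^\alpha,\label{eq:T0}\\
u_k^{\alpha,\tilde r}&=u_k^{\beta',\tilde r}+T_kw_k^\alpha\quad\text{on }U_k,\quad k\geq1.\label{eq:Tk}
\end{align}
Here $\mu_0\cdot$ denotes multiplication by $\mu_0(x_0)$, and the linear maps are
\begin{align*}
(T_0w)(x_0,j)&=\int_{W_0}\bigl(p(x),q(x)\bigr)\,w(x_{-0},j)\,d\mu_{-0},\\
(T_kw)(x_k,i)&=\sum_j\int_{W_k}\ell\bigl(x,\tilde r(i,(x_0,j))\bigr)\,w(x_{-k},j)\,d\mu_{-k},\qquad x_k\in U_k.
\end{align*}
These maps do not depend on $\alpha$.
Their domains and ranges carry $L_2$ norms, with the measures $\mu_l$ (not renormalized) on letters and counting measure on labels.
Let $\norm{\cdot}_{\HS}$ denote the Hilbert-Schmidt norm.

\begin{lemma}\label{lem:net}
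Let $T$ be a linear map between Euclidean spaces, $R>0$, and $0<\tau\leq1/2$.
There is a set $\net(T)$ of at most $\exp(C\tau^{-2}\log(1/\tau))$ points, computable in polynomial time per point, such that every $Tw$ with $\norm{w}\leq R$ is within $\tau R\norm{T}_{\HS}$ of one of them.
\end{lemma}

We use these nets with $R=\sqrt{2K\delta}$ and $\tau=\kappa\eta^3$, where $\kappa$ is a small constant.
The resulting procedure is Algorithm~\ref{alg:refine}.

\begin{algorithm}
\caption{$\textsc{Refine}(\beta,\delta)$}\label{alg:refine}
\begin{algorithmic}[1]
\STATE Compute the scores $u^\beta$, the sets $U_k$, the rule $\beta'$, and the map $T_0$
\FOR{each $v_0\in\net(T_0)$}
\STATE Set $(\widetilde P,\widetilde Q)=(P_{\beta'},Q_{\beta'})+\mu_0\cdot v_0$ and $\tilde r=\ratio(\widetilde P,\widetilde Q)$
\STATE Form $T_1,\dots,T_K$ from $\tilde r$
\FOR{each $(v_1,\dots,v_K)\in\net(T_1)\times\dots\times\net(T_K)$}
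\STATE Set $\tilde u_k=u_k^{\beta',\tilde r}+v_k$ on $U_k$, for $k=1,\dots,K$
\STATE Output the rule that takes a label maximizing $\tilde u_k(x_k,\cdot)$ on $U_k$ and equals $\beta'_k$ elsewhere
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
There is a constant $\kappa=\kappa(K,L,B,f)\in(0,1/2]$ for which the following holds for all $0<\delta\leq1$.
Algorithm~\ref{alg:refine} outputs at most $2^a$ rules.
If Conditions 1 and 2 hold, $\dist(\beta,\gamma)\leq\delta$, and $\loss(\gamma)\leq\kappa^2\eta^5\delta^2$, then some output is within distance $\delta/2$ of $\gamma$.
\end{lemma}

Theorem~\ref{thm:main} follows by iteration.
The proofs are given in Appendix~\ref{app:main}.

The value of $\eta$ need not be known in part (a).
Let $S=\sum_kL_k$.
For a trial value $\eta_0$, run the algorithm for every $L''\leq L$ (coordinatewise), and let $V(L')$ be the best divergence found over all $L''\leq L'$.
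Starting from $L'$, we can remove levels at a cost below $\eta_0$ each until Condition 2 holds with $\eta_0$.
Hence, under Condition 1 alone,
\[
D^*(L')-S\eta_0\leq V(L')\leq D^*(L').
\]
Start with $\eta_0=1$ and halve it until $V(L)-V(L-e_k)\geq(S+1)\eta_0$ for all $k$ with $L_k\geq2$.
This certifies Condition 2 with $\eta_0$, and so certifies optimality.
The test is passed once $(2S+1)\eta_0\leq\eta$.

\subsection{Necessity of the conditions}
The next result shows that Theorem~\ref{thm:main} has the right form already in the simplest distributed system.

\begin{theorem}[Lower bounds]\label{thm:hard}
Consider the KL divergence with $K=2$, $L=(2,2)$, and uniform $\mu$.
There is no side information except in part (c).
\begin{enumerate}
\item[(a)] For all integers $m\geq1$ and $h\geq2$, there is an instance with $N=2hm$ that satisfies Conditions 1 and 2 with $B=2$ and $\eta=c/m^2$ and has at least $(N/m)^m$ optimal rules.
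\item[(b)] Under Condition 1 alone, with $B=2$, finding an optimal rule is NP-hard.
Under both conditions, no algorithm finds one in time $F(\eta)N^{o(\eta^{-1/2})}$, for any computable $F$, unless the exponential time hypothesis fails.
\item[(c)] With one bit of side information, finding an optimal rule is NP-hard if Condition 2 holds with $\eta=1/16$ and Condition 1 is weakened to $p,q\leq6$ and $q/2\leq p\leq3q/2$.
\item[(d)] Minimizing the probability of error, with equal priors and optimal fusion, is NP-hard on instances that satisfy Conditions 1 and 2 with $B=2$ and $\eta=1/128$.
\end{enumerate}
The statements in (b)--(d) remain true if an additive error $N^{-9}$ is allowed.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.
Each sensor observes a point on one of $m$ circles, and an optimal rule cuts every circle in half at an arbitrary angle.
A small perturbation then makes the $m$ angles encode a clique problem.

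\section{Error Decay Rates}\label{sec:rates}
Theorem~\ref{thm:main} bounds the metric entropy of the near-optimal rules, and therefore has statistical consequences.
In this section there is no side information, and constants may also depend on $\eta$.

\subsection{Estimation Error}
Let $P_n$ and $Q_n$ be the empirical pmfs of $n$ independent samples from each of $P$ and $Q$.
Let $D_n(\gamma,r)$ be $D(\gamma,r)$ computed with $P_n,Q_n$ in place of $P,Q$.
The EDM estimator $(\widehat\gamma_n,\widehat r_n)$ is any maximizer of $D_n$ over all rules and tables.

\begin{theorem}[Estimation error]\label{thm:est}
Let each $\mu_k$, $k\geq1$, be uniform on $N$ letters, and suppose Conditions 1 and 2 hold.
Then for all $n\geq1$,
\[
D^*-\mathbb{E}\,D(\widehat\gamma_n)\leq C\Bigl(\frac1{\sqrt n}+\frac Nn\Bigr).
\]
Moreover, let $0<\epsilon<1$ and $n\geq CN^K\log(2N^K/\epsilon)$.
With probability at least $1-\epsilon$, the list of Theorem~\ref{thm:main}(a), computed from $P_n,Q_n$ with parameters $2B$ and $\eta/2$, contains $\widehat\gamma_n$.
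\end{theorem}

For comparison, a union bound over all rules gives $\mathcal{O}(\sqrt{N/n})$.
Faster rates are stated in~\cite{lexa} for one sensor, with a constant that depends on an assumed margin inequality.
The bound here is uniform over all pairs satisfying Conditions 1 and 2.

\subsection{Approximation Error}
Now let each sensor observe a point of $[0,1]^d$, let $\mu$ be Lebesgue measure, and let $D^*$ be the supremum over measurable rules.
Let $D_J^*$ be the maximum over rules for which each $\gamma_k$ is constant on the dyadic cubes of side $2^{-J}$.

\begin{theorem}[Approximation error]\label{thm:approx}
Suppose Conditions 1 and 2 hold and $p,q$ are H\"older continuous of order $s\in(0,1]$.
Then $D^*-D_J^*\leq C\,2^{-2sJ}$, where $C$ also depends on $d$ and on the H\"older constant.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:rates}.
By Theorem~\ref{thm:approx}, the problem on the dyadic cubes satisfies Condition 2 with $\eta/2$ once $J$ is large.
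Taking $N=2^{dJ}$ and $2^J\asymp n^{1/(2s+d)}$ in Theorem~\ref{thm:est} then gives
\[
D^*-\mathbb{E}\,D(\widehat\gamma_n)\leq C\bigl(n^{-1/2}+n^{-2s/(2s+d)}\bigr).
\]
The exponent involves $d$ rather than the joint dimension $Kd$.
At this depth the sample size requirement in the second part of Theorem~\ref{thm:est} may fail, so this last bound is a statistical statement only.

\section{Applications: Channel quantization and clustering}\label{sec:app}
Theorem~\ref{thm:main} contains three other well-studied problems.
In each, the numbers of levels, $B$, and $\eta$ are fixed.

Let $P$ be the joint distribution of a channel input $X_0$ and output $X_1$, and let $Q=\mu$ be the product of its marginals.
The KL divergence $D(\gamma)$ is then the mutual information between $X_0$ and $\gamma_1(X_1)$.
Condition 1 says that $P(x_1\mid x_0)/P(x_1)$ lies in $[1/B,B]$.
Under Conditions 1 and 2, an optimal quantizer is found in time polynomial in the size of the channel and in the reciprocal of its smallest output probability.
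The exponent does not depend on the number of inputs.

Next take $K=2$ without side information, again with $Q=\mu$ the product of the marginals of $P$.
Then $D(\gamma)$ is the mutual information between $\gamma_1(X_1)$ and $\gamma_2(X_2)$.
This is the objective of information-theoretic co-clustering~\cite{dhillon}, which is thus maximized globally under the same two conditions.

Finally, let $v_1,\dots,v_N\in[-1,1]^d$ have mean $\bar v$.
Take $K=1$, $\X_0=\{1,\dots,d\}$, $\X_1=\{1,\dots,N\}$, uniform $\mu$, $f(r)=(r-1)^2$, $q=1$, and
\[
p(x_0,x_1)=1+\tfrac14\bigl(v_{x_1}(x_0)-\bar v(x_0)\bigr).
\]
Then $16Nd\,D(\gamma)$ is $\sum_i\norm{v_i-\bar v}^2$ minus the $k$-means cost of the clustering $\gamma_1$.
Hence, for points in the cube and fixed $k$, $k$-means is exactly solvable in time polynomial in $N$ and $d$ whenever the optimal costs with $k-1$ and $k$ clusters differ by at least a fixed positive multiple of $Nd$.
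The general exact algorithm of~\cite{inaba} takes time $N^{\mathcal{O}(kd)}$.

\section{Conclusion}
For fixed numbers of sensors and levels, bounded densities, and nonredundant levels, divergence maximization can be solved globally in polynomial time, while minimizing the probability of error remains NP-hard.
Strict convexity accounts for the difference, since it forces every optimal rule to have a margin.
The exponent we obtain is large, and we make no claim that the algorithm is practical as it stands.
Its true order, between $\eta^{-1/2}$ and $\eta^{-6}\log(2/\eta)$, remains open.

\appendix
\section{Appendices}

\subsection{Proofs of Lemmas~\ref{lem:margin} and~\ref{lem:stable}}\label{app:lemmas}
Fix $k$ and write $r=r_\gamma$.
Let $\nu$ be the distribution of $\gamma_{-k}$ under $\mu_{-k}$, and let $\pi_j=\mu_k\{\gamma_k=j\}$.
All sums over $y$ are restricted to $\nu(y)>0$.
Condition 1 gives
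\begin{equation}\label{eq:cell}
\pi_j\nu(y)/B\leq Q_\gamma(j,y)\leq B\pi_j\nu(y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
The case $L_k=1$ is trivial.
Otherwise fix labels $i\neq j$, and put
\[
\Delta^2=\sum_y\nu(y)\bigl(r(i,y)-r(j,y)\bigr)^2.
\]
Let $r'$ be obtained from $r$ by replacing each $r(i,y)$ with $r(j,y)$.
Then $D(\gamma,r')=D(\bar\gamma,r)$, where $\bar\gamma$ merges label $i$ into label $j$.
Thus $D(\gamma,r')\leq D^*(L-e_k)\leq D(\gamma)-\eta/2$.
The upper bound in~\eqref{eq:bregman} and~\eqref{eq:cell} give $\eta/2\leq C\pi_i\Delta^2$.
Since $\pi_i\leq1$ and $\Delta\leq C$, we obtain $\pi_i\geq c\eta$ and $\Delta^2\geq c\eta$.

Now let
\[
A=\{x_k:\gamma_k(x_k)=i,\ u_k^\gamma(x_k,i)-u_k^\gamma(x_k,j)\leq t\},\qquad\lambda=\mu_k(A),
\]
and let $\gamma'$ be obtained from $\gamma$ by giving $A$ the label $j$.
By~\eqref{eq:score}, $D(\gamma',r)\geq D(\gamma)-\lambda t$.

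Write $P_A(y)=P\{x_k\in A,\ \gamma_{-k}=y\}$, and define $Q_A(y)$ likewise.
Because $P_\gamma=rQ_\gamma$, the function $P_{\gamma'}-rQ_{\gamma'}$ equals $-(P_A(y)-r(i,y)Q_A(y))$ at $(i,y)$ and equals $P_A(y)-r(j,y)Q_A(y)$ at $(j,y)$.
At both points $Q_{\gamma'}\leq B\nu(y)$, so
\[
Q_{\gamma'}\,(r_{\gamma'}-r)^2\geq\frac{(P_{\gamma'}-rQ_{\gamma'})^2}{B\nu(y)}.
\]
This also holds for an empty cell, where both sides vanish.
The lower bound in~\eqref{eq:bregman} now yields
\begin{align*}
D(\gamma')-D(\gamma',r)
&\geq c\sum_y\frac{\bigl(P_A(y)-r(i,y)Q_A(y)\bigr)^2+\bigl(P_A(y)-r(j,y)Q_A(y)\bigr)^2}{\nu(y)}\\
&\geq c\sum_y\frac{Q_A(y)^2}{\nu(y)}\bigl(r(i,y)-r(j,y)\bigr)^2
\;\geq\;c\lambda^2\Delta^2\;\geq\;c\eta\lambda^2,
\end{align*}
where we used $v^2+w^2\geq(v-w)^2/2$ and $Q_A(y)\geq\lambda\nu(y)/B$.
Since $D(\gamma')\leq D^*$, it follows that $c\eta\lambda^2\leq\lambda t+\loss(\gamma)$.
Hence $\lambda\leq C(t/\eta+\sqrt{\loss(\gamma)/\eta})$.
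Summing over the pairs $(i,j)$ proves~\eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We claim that, at every $z$,
\begin{equation}\label{eq:ratio}
Q_\gamma\,|\tilde r-r|\leq C\bigl(|\widetilde P-P_\gamma|+|\widetilde Q-Q_\gamma|\bigr).
\end{equation}
If $|\widetilde Q-Q_\gamma|\geq Q_\gamma/2$, this holds because $I$ is bounded.
Otherwise $\widetilde Q>Q_\gamma/2>0$, and it follows from
\[
|\tilde r-r|\leq|\widetilde P/\widetilde Q-r|=|\widetilde P-P_\gamma-r(\widetilde Q-Q_\gamma)|/\widetilde Q.
\]
By the Lipschitz property of $\ell$, \eqref{eq:cell}, and $\pi_j\geq c\eta$,
\[
|u_k^{\gamma,\tilde r}(x_k,j)-u_k^\gamma(x_k,j)|
\leq C\sum_y\nu(y)\,|\tilde r-r|(j,y)
\leq\frac C\eta\sum_yQ_\gamma(j,y)\,|\tilde r-r|(j,y).
\]
Also $\norm{u^{\beta,\tilde r}-u^{\gamma,\tilde r}}_\infty\leq C\dist(\beta,\gamma)$, since the bounded integrands differ on a set of measure at most $K\dist(\beta,\gamma)$.
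Together with~\eqref{eq:ratio}, these bounds give~\eqref{eq:stable}.
For the last assertion take $(\widetilde P,\widetilde Q)=(P_\beta,Q_\beta)$; each $\ell_1$ norm in~\eqref{eq:stable} is then at most $2BK\dist(\beta,\gamma)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}[Proof of Lemma~\ref{lem:net}]
Let $H=\norm{T}_{\HS}$; if $H=0$, take $\net(T)=\{0\}$.
At most $4\tau^{-2}$ singular values exceed $\tau H/2$.
Let $V$ be the span of the corresponding left singular vectors.
If $\norm w\leq R$, then $Tw$ is within $\tau RH/2$ of its projection on $V$, whose coordinates lie in $[-RH,RH]$.
Rounding these coordinates to multiples of $\tau^2RH/4$ adds an error of at most $\tau RH/4$.
At most $(8\tau^{-2}+3)^{4\tau^{-2}}$ rounded points can occur.
The remaining allowance $\tau RH/4$ covers the use of a finite precision singular value decomposition.
\end{proof}

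\begin{proof}[Proof of Lemma~\ref{lem:halve}]
An output is specified by one point from each of $K+1$ nets.
With $\tau=\kappa\eta^3$, Lemma~\ref{lem:net} gives the bound $2^a$ once $\kappa$ is fixed.
In the rest of the proof, $C$ does not depend on $\kappa\leq1/2$.
Note that $\loss(\gamma)\leq\eta/2$ and $\sqrt{\loss(\gamma)/\eta}\leq\kappa\eta^2\delta$.

\medskip\noindent\textbf{Step 1: the undecided letters.}
We use only that $\{G_k^\beta\leq2\zeta\}\subseteq U_k\subseteq\{G_k^\beta\leq3\zeta\}$.
By Lemma~\ref{lem:stable}, $\norm{u^\beta-u^\gamma}_\infty\leq\zeta$.
Hence $M_k^\gamma\leq G_k^\beta+2\zeta\leq5\zeta$ on $U_k$, and~\eqref{eq:margin} gives $\mu_k(U_k)\leq C\delta/\eta^2$.
Consequently $\mu_{-k}(W_k)\leq C\delta/\eta^2$ for $0\leq k\leq K$.
The kernels of the maps $T_k$ are bounded by $C$, whatever the table $\tilde r$, so
\begin{equation}\label{eq:HS}
\norm{T_0}_{\HS}\leq C\sqrt\delta/\eta,\qquad\norm{T_k}_{\HS}\leq C\delta/\eta^2\quad(k\geq1).
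\end{equation}

If $x_k\notin U_k$, then $\beta'_k(x_k)$ is the unique maximizer of $u_k^\gamma(x_k,\cdot)$.
So $\gamma_k(x_k)\neq\beta'_k(x_k)$ implies $M_k^\gamma(x_k)<0$.
Let $\alpha_k$ equal $\gamma_k$ on $U_k$ and $\beta'_k$ elsewhere.
By~\eqref{eq:margin} with $t=0$,
\begin{equation}\label{eq:alpha}
\dist(\alpha,\gamma)\leq C\kappa\eta^2\delta.
\end{equation}
Moreover, $\alpha_k$ differs from $\beta'_k$ only at letters of $U_k$ where $\gamma_k\neq\beta_k$.
Thus $\dist(\alpha,\beta')\leq\delta$, and $\norm{w_k^\alpha}^2\leq2K\delta=R^2$ for all $k$.

\medskip\noindent\textbf{Step 2: the table.}
By Lemma~\ref{lem:net} and~\eqref{eq:HS}, some $v_0\in\net(T_0)$ satisfies $\norm{v_0-T_0w_0^\alpha}\leq C\kappa\eta^2\delta$.
For this choice, \eqref{eq:T0}, the Cauchy-Schwarz inequality, and~\eqref{eq:alpha} give
\[
\norm{\widetilde P-P_\gamma}_1+\norm{\widetilde Q-Q_\gamma}_1\leq C\kappa\eta^2\delta.
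\]
Lemma~\ref{lem:stable} then yields
\begin{equation}\label{eq:step2}
\norm{u^{\alpha,\tilde r}-u^\gamma}_\infty\leq C\kappa\eta\delta.
\end{equation}

\medskip\noindent\textbf{Step 3: the scores.}
Keep this $\tilde r$.
By Lemma~\ref{lem:net}, \eqref{eq:Tk}, and~\eqref{eq:HS}, for each $k\geq1$ some $v_k\in\net(T_k)$ satisfies
\[
\int_{U_k}\sum_j\bigl(\tilde u_k(x_k,j)-u_k^{\alpha,\tilde r}(x_k,j)\bigr)^2d\mu_k\leq C\kappa^2\eta^2\delta^3.
\]
By Chebyshev's inequality, the letters of $U_k$ at which $\max_j|\tilde u_k-u_k^{\alpha,\tilde r}|>\sqrt\kappa\,\eta\delta$ have mass at most $C\kappa\delta$.
At every other letter of $U_k$, \eqref{eq:step2} gives $\max_j|\tilde u_k-u_k^\gamma|\leq C\sqrt\kappa\,\eta\delta$.
The output can differ from $\gamma_k$ at such a letter only if $M_k^\gamma\leq C\sqrt\kappa\,\eta\delta$.
By~\eqref{eq:margin}, these letters have mass at most $C\sqrt\kappa\,\delta$.
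Outside $U_k$ the output equals $\alpha_k$, and~\eqref{eq:alpha} applies.
The output is therefore within $C\sqrt\kappa\,\delta$ of $\gamma$, and we choose $\kappa$ so that $C\sqrt\kappa\leq1/2$.
\end{proof}

To prove the theorem, let $\LL_0$ consist of one arbitrary rule, and let $\LL_{i+1}$ consist of all outputs of $\textsc{Refine}(\beta,2^{-i})$ for $\beta\in\LL_i$.
Any two rules are within distance $1$.
By induction and Lemma~\ref{lem:halve}, $|\LL_i|\leq2^{ai}$ and
\begin{equation}\label{eq:cover}
\loss(\gamma)\leq\kappa^2\eta^54^{-i}\quad\Longrightarrow\quad\min_{\beta\in\LL_i}\dist(\beta,\gamma)\leq2^{-i}.
\end{equation}
The required list is $\LL_i$ for the least $i$ with $2^{-i}\leq\delta$.

Each output is computed from matrices whose size is polynomial in $|\X|$.
Exact real arithmetic is not needed.
Step 1 leaves room in the threshold that defines $U_k$, and Steps 2 and 3 tolerate additional errors of $\kappa\eta^2\delta$ in the pmfs (in $\ell_1$) and $\kappa\eta\delta^{3/2}$ in the scores.
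Polynomially many bits therefore suffice, and the running time follows after enlarging the constant in $a$.

Distinct rules are at distance at least $1/N$, which proves (a).
If $\gamma$ is optimal and $\dist(\beta,\gamma)\leq\delta$, then $D(\beta)\geq D(\beta,r_\gamma)\geq D^*-C\delta$, which proves (b).
$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
In the multicolored clique problem, one is given a graph on $\{1,\dots,m\}\times\{0,\dots,h-1\}$.
The first coordinate is the color of a vertex, and edges join only vertices of different colors.
The question is whether there is a clique with one vertex of each color.
This problem is NP-hard, and under the exponential time hypothesis it cannot be solved in time $F(m)(mh)^{o(m)}$ for any computable $F$~\cite{chen}, \cite[Ch.~14]{cygan}.

Both sensors have the alphabet $Y=\{1,\dots,m\}\times\mathbb{Z}_{2h}$, of size $N=2hm$.
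We take $q=1$ and $p=1+A$, where the matrix $A$ has zero row and column sums.
The marginals are then the same under both hypotheses, so Condition 2 holds with $\eta=D^*$.

Represent a rule by $g_1,g_2:Y\to\{\pm1\}$, with means $\theta_1,\theta_2$, and put $t=\int A\,g_1g_2\,d\mu$.
The cell $(\sigma_1,\sigma_2)$ has $Q$-mass $(1+\sigma_1\theta_1)(1+\sigma_2\theta_2)/4$, and its $P$-mass exceeds this by $\sigma_1\sigma_2t/4$.
If $g_1$ or $g_2$ is constant, then $D=0$.
Otherwise, with $\psi(v)=(1+v)\log(1+v)-v$,
\begin{equation}\label{eq:twobytwo}
D=\sum_{\sigma_1,\sigma_2=\pm1}\frac{(1+\sigma_1\theta_1)(1+\sigma_2\theta_2)}4\,
\psi\Bigl(\frac{\sigma_1\sigma_2t}{(1+\sigma_1\theta_1)(1+\sigma_2\theta_2)}\Bigr).
\end{equation}
For $\theta_1=\theta_2=0$ this equals $\Psi(t):=(\psi(t)+\psi(-t))/2$.
The function $\Psi$ is a power series in $t^2$ with positive coefficients and first term $t^2/2$.
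In particular,
\begin{equation}\label{eq:Psi}
\Psi(t')-\Psi(t)\geq(t'^2-t^2)/2\qquad\text{for }|t|\leq t'<1.
\end{equation}

\medskip\noindent\textbf{Step 1: the circle instance.}
For a small absolute constant $\rho\leq1/10$, let
\[
A_0\bigl((b,x),(b',x')\bigr)=\rho\,\one\{b=b'\}\cos\bigl(\pi(x-x')/h\bigr).
\]
A \emph{half circle} is a sign function on $\mathbb{Z}_{2h}$ whose positive set consists of $h$ consecutive points.
Call a rule \emph{aligned} if every $g_1(b,\cdot)$ is a half circle and either $g_2=g_1$ or $g_2=-g_1$.
Put $\omega=1/(h\sin(\pi/2h))\in[2/\pi,1]$ and $t_0=\rho\omega^2/m$.
We show that, for $A=A_0$, aligned rules have $|t|=t_0$ and $D=\Psi(t_0)$, while all other rules satisfy
\begin{equation}\label{eq:gap}
|t|\leq t_0(1-N^{-2}),\qquad D\leq\Psi(t_0)-t_0^2/(5N^2).
\end{equation}

For a sign function $g$, let $\hat g(b)=(2h)^{-1}\sum_xg(b,x)e^{\mathrm{i}\pi x/h}$.
Then
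\[
t=\frac{\rho}{m^2}\sum_b\operatorname{Re}\bigl(\hat g_1(b)\overline{\hat g_2(b)}\bigr).
\]
The modulus of a sum of a given number of distinct $2h$-th roots of unity is largest when the roots are consecutive.
Therefore, if $g(b,\cdot)$ has mean $v$,
\begin{equation}\label{eq:fourier}
|\hat g(b)|\leq\omega\cos(\pi v/2)\leq\omega(1-v^2).
\end{equation}
Half circles attain $|\hat g(b)|=\omega$, which gives the values for aligned rules.

Flipping the sign at $(b,x)$ changes $|\hat g(b)|^2$ by $h^{-2}-2h^{-1}g(b,x)\operatorname{Re}(\overline{\hat g(b)}e^{\mathrm{i}\pi x/h})$, and the result cannot exceed $\omega^2$.
If $|\hat g(b)|^2>\omega^2-h^{-2}$, it follows that $g(b,x)\operatorname{Re}(\overline{\hat g(b)}e^{\mathrm{i}\pi x/h})>0$ for all $x$, so $g(b,\cdot)$ is a half circle.
The coefficients of two different half circles differ in phase by at least $\pi/h$.
Thus, unless $g_1(b,\cdot)$ and $g_2(b,\cdot)$ are the same half circle,
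\[
\operatorname{Re}\bigl(\hat g_1(b)\overline{\hat g_2(b)}\bigr)\leq\omega^2\bigl(1-1/(2h^2)\bigr).
\]
Applying this to $g_2$ and to $-g_2$, and using $2mh^2\leq N^2$, proves the first inequality in~\eqref{eq:gap}.
By~\eqref{eq:Psi}, it also proves the second when $\theta:=\max(|\theta_1|,|\theta_2|)=0$.
The second is trivial when $\theta=1$.

Suppose $0<\theta<1$.
The function $H(v)=(1-v^2)(1-v^2/5)$ is concave on $[-1,1]$ and is at least $(1-v^2)^2$.
By~\eqref{eq:fourier} and the Cauchy-Schwarz and Jensen inequalities, $t^2\leq t_0^2H(\theta_1)H(\theta_2)$.
Hence
\[
\chi:=\frac{t}{\sqrt{(1-\theta_1^2)(1-\theta_2^2)}}\quad\text{satisfies}\quad\chi^2\leq t_0^2(1-\theta^2/5).
\]
We claim that $D\leq\Psi(\chi)+C\rho\,\theta^2\chi^2$, with an absolute constant $C$.
Replacing $\psi(v)$ by $v^2/2$ in~\eqref{eq:twobytwo} gives exactly $\chi^2/2$.
The arguments of $\psi$ are at most $\rho$ in modulus, and there $\psi(v)\leq(1+\rho)v^2/2$.
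This proves the claim for $\theta>1/2$.
For $\theta\leq1/2$, write~\eqref{eq:twobytwo} as $\chi^2/2+\chi^3\Phi(\theta_1,\theta_2,\chi)$.
The function $\Phi$ is smooth on the box $|\theta_1|,|\theta_2|\leq1/2$, $|\chi|\leq1/10$, on which the arguments of $\psi$ are at most $3/10$ in modulus.
It is unchanged when $(\theta_1,\theta_2)$ is negated, so its gradient in these variables vanishes at the origin.
Thus $|\Phi(\theta_1,\theta_2,\chi)-\Phi(0,0,\chi)|\leq C\theta^2$, and the claim follows from $|\chi|\leq\rho$.

By the claim and~\eqref{eq:Psi},
\[
\Psi(t_0)-D\geq t_0^2\theta^2(1/10-C\rho)\geq t_0^2\theta^2/20
\]
if $\rho$ is small enough.
As $\theta\geq2/N$, this completes the proof of~\eqref{eq:gap}.
There are at least $(2h)^m$ aligned rules, and $D^*=\Psi(t_0)\geq c/m^2$.
This proves (a).

\medskip\noindent\textbf{Step 2: encoding a graph.}
By adding isolated vertices, assume that $N$ is larger than a suitable absolute constant.
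For a vertex $v=(b,x)$, let $\varphi_v=\one_{\{(b,x)\}}-\one_{\{(b,x-1)\}}$, a function on $Y$.
Put
\[
A=A_0+N^{-5}A_1,\qquad A_1=\sum_{(v,v')}\varphi_v\otimes\varphi_{v'},
\]
where the sum is over ordered pairs of adjacent vertices.
The matrix $A_1$ has zero row and column sums, and its entries are at most $4$ in modulus.
The perturbation therefore changes $t$ and $D$ by at most $4N^{-5}$ for every rule.
Since $t_0\geq c/N$, both gaps in~\eqref{eq:gap} are at least $cN^{-4}$.
So the maximizers of $D$ and of $|t|$ are still aligned.

Take an aligned rule; after renaming the labels, $g_1=g_2=g$.
For $v=(b,x)$ put $y_v=(g(b,x)-g(b,x-1))/2$.
A half circle changes sign at two antipodal places.
Thus exactly one vertex of each color has $y_v=\pm1$, and all others have $y_v=0$.
Every choice of one vertex per color can be realized with all signs positive.
Since $t=t_0+4N^{-7}\sum_{(v,v')}y_vy_{v'}>0$, we obtain
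\begin{equation}\label{eq:value}
\max|t|=t^*:=t_0+8N^{-7}e^*,\qquad D^*=\Psi(t^*),
\end{equation}
where $e^*$ is the largest number of edges spanned by one vertex of each color.

By~\eqref{eq:Psi}, consecutive values of $e^*$ give values of $D^*$ that differ by at least $cN^{-8}$.
A rule with loss at most $N^{-9}$ therefore reveals whether $e^*=\binom m2$.
Conditions 1 and 2 hold with $B=2$ and $\eta=c/m^2$.
To obtain a rational instance, round the entries of $A_0$ to accuracy $N^{-12}$, keeping entries at antipodal points opposite.
This preserves the marginals and changes all objectives by $\mathcal{O}(N^{-12})$.
This proves (b).

\medskip\noindent\textbf{Step 3: parts (c) and (d).}
Enlarge each alphabet to $Y\cup Y'$, where $Y'$ has $N$ new letters.
Let $\varphi$ be a sign function on $Y'$ with mean zero, and put $A'=\frac12\varphi\otimes\varphi$.

For (c), let $\X_0=\{0,1\}$.
Set $(p,q)=(4+4A,4)$ on $\{0\}\times Y^2$, $(p,q)=(4+4A',4)$ on $\{1\}\times Y'^2$, and $p=q=0$ elsewhere.
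The divergence is the average of two divergences, which depend on the labels of $Y$ and of $Y'$ respectively.
The second has maximum $\Psi(1/2)$, since $(\varphi(x_1),\varphi(x_2))$ is a sufficient statistic.
The optimum is thus $(\Psi(t^*)+\Psi(1/2))/2\geq1/16$, and it drops to zero if either sensor has only one level.
As in Step 2, its value determines $e^*$.

For (d), use no side information.
Let $q=1$, and let $p=1+A$ on $Y^2$, $p=1+A'$ on $Y'^2$, and $p=1$ elsewhere.
The marginals are uniform, so the total variation distance between $P_\gamma$ and $Q_\gamma$ is $\frac12|\int(p-1)g_1g_2\,d\mu|$.
By~\eqref{eq:value}, its maximum is $V^*=(t^*+1/2)/8\geq1/16$.
The least probability of error is $(1-V^*)/2$, and knowing it to within $N^{-9}$ determines $e^*$.
Pinsker's inequality gives $D^*\geq2(V^*)^2\geq1/128$, so Condition 2 holds as stated.
$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:est} and~\ref{thm:approx}}\label{app:rates}
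Constants may now depend on $\eta$.
In the setting of Theorem~\ref{thm:est}, let $\GG_0$ be the set of all rules, and for $i\geq1$ let $\GG_i=\{\gamma:\loss(\gamma)\leq\kappa^2\eta^54^{-i}\}$.

\begin{lemma}\label{lem:count}
$\log|\GG_i|\leq C(i+2^{-i}N)$ for all $i\geq0$.
\end{lemma}

\begin{proof}
The case $i=0$ is clear.
Let $i\geq1$ and $\delta=2^{-i}$.
By~\eqref{eq:cover}, it suffices to show that at most $e^{C\delta N}$ members of $\GG_i$ lie within distance $\delta$ of a given $\beta\in\LL_i$.
Let $\gamma$ be such a member, so that $\norm{u^\beta-u^\gamma}_\infty\leq\zeta=C_1\delta/\eta$.
Fix $k$ with $L_k\geq2$.
Since $M_k^\gamma\leq G_k^\beta+2\zeta$, Lemma~\ref{lem:margin} gives $\mu_k\{G_k^\beta\leq t\}\leq C(t+\delta)$.
Integrating against $\delta^{-1}e^{-t/\delta}dt$,
\[
\sum_{x\in\X_k}e^{-G_k^\beta(x)/\delta}\leq C\delta N.
\]

Let $b(x,j)=\max_{j'}u_k^\beta(x,j')-u_k^\beta(x,j)$.
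If $b(x,\gamma_k(x))>0$, then $M_k^\gamma(x)\leq2\zeta-b(x,\gamma_k(x))$.
Hence
\[
b(x,\gamma_k(x))\leq2\zeta\,\one\{M_k^\gamma(x)\leq2\zeta\}+\max(-M_k^\gamma(x),0).
\]
The integral of the last term is the increase in $D(\cdot,r_\gamma)$ obtained by giving each letter of sensor $k$ its best label, so it is at most $\loss(\gamma)$.
With Lemma~\ref{lem:margin}, this shows $\sum_xb(x,\gamma_k(x))\leq C\delta^2N$.
The number of maps $\gamma_k$ with this property is at most
\[
e^{C\delta N}\prod_x\sum_je^{-b(x,j)/\delta}\leq e^{C\delta N}\prod_x\bigl(1+L_ke^{-G_k^\beta(x)/\delta}\bigr)\leq e^{C'\delta N}.
\]
Multiplying over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $Z(\gamma)=\norm{(P_n)_\gamma-P_\gamma}_1+\norm{(Q_n)_\gamma-Q_\gamma}_1$, and let $\gamma^*$ be optimal.
For every table, $|D_n(\gamma,r)-D(\gamma,r)|\leq CZ(\gamma)$.
The definition of the estimator therefore gives
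\begin{equation}\label{eq:basic}
\loss(\widehat\gamma_n)\leq D(\gamma^*,r_{\gamma^*})-D(\widehat\gamma_n,\widehat r_n)\leq C\bigl(Z(\widehat\gamma_n)+Z(\gamma^*)\bigr).
\end{equation}

If $\dist(\alpha,\beta)\leq\Delta$, then $\one\{\alpha=z\}-\one\{\beta=z\}$ has variance at most $C\Delta$ under both $P$ and $Q$.
Consider a fixed family of at most $e^H$ such pairs.
By Bernstein's inequality and a union bound, with probability at least $1-Ce^{-v}$ all of them satisfy
\[
|Z(\alpha)-Z(\beta)|\leq C\Bigl(\sqrt{\frac{\Delta(H+v)}n}+\frac{H+v}n\Bigr).
\]
Let $t\geq1$.
For each $0\leq i\leq\log_2n$, apply this with $v=t+i$ to two families.
The first consists of the pairs in $\LL_i\times\GG_i$ at distance at most $2^{-i}$; here $H\leq C(i+2^{-i}N)$ by Lemma~\ref{lem:count}.
The second, for $i\geq1$, consists of the pairs in $\LL_{i-1}\times\LL_i$ at distance at most $3\cdot2^{-i}$; here $H\leq Ci$.
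These lists are built from $P$ and $Q$ and are not random.
Apply Hoeffding's inequality to the single member of $\LL_0$.

By~\eqref{eq:cover}, each $\gamma\in\GG_i$ is within $2^{-l}$ of a member of $\LL_l$ for every $l\leq i$.
Sum the increments along this chain.
With probability at least $1-Ce^{-t}$, for all $i\leq\log_2n$ and all $\gamma\in\GG_i$,
\[
Z(\gamma)\leq C\Bigl(\frac t{\sqrt n}+2^{-i}\sqrt{\frac Nn}+\frac Nn\Bigr).
\]
We used $\sum_l\sqrt{2^{-l}(l+t)}\leq Ct$ and $\sum_{l\leq\log_2n}(l+t)\leq Ct\sqrt n$.
For a given $\gamma$, take the largest admissible $i$; then $2^{-i}\leq C\sqrt{\loss(\gamma)}+2/n$.
Substituting into~\eqref{eq:basic},
\[
\loss(\widehat\gamma_n)\leq C\Bigl(\frac t{\sqrt n}+\sqrt{\frac{N\loss(\widehat\gamma_n)}n}+\frac Nn\Bigr).
\]
Thus $\loss(\widehat\gamma_n)\leq C(t/\sqrt n+N/n)$ with probability at least $1-Ce^{-t}$.
Integration over $t$ proves the first assertion.

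For the second, every point of $\X$ has probability at least $1/(BN^K)$ under $P$ and $Q$.
Fix a small constant $c'\leq1/2$.
By the Chernoff bound, with probability at least $1-\epsilon$ all ratios $P_n(x)/P(x)$ and $Q_n(x)/Q(x)$ lie in $[1-c',1+c']$.
The empirical pmfs then satisfy Condition 1 with $2B$.
Their cell ratios lie in $I$, so $\max_rD_n(\gamma,r)$ is the divergence between $(P_n)_\gamma$ and $(Q_n)_\gamma$, and $\widehat\gamma_n$ maximizes this divergence.
Also $|D_n(\gamma,r)-D(\gamma,r)|\leq Cc'\leq\eta/4$ for all $\gamma$ and $r$, so the empirical pmfs satisfy Condition 2 with $\eta/2$.
Theorem~\ref{thm:main}(a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The proof of Lemma~\ref{lem:margin} does not use the finiteness of $\X_1,\dots,\X_K$, so the lemma holds here.
Let $h=2^{-sJ}$, and choose a measurable rule $\gamma$ with $\loss(\gamma)\leq\eta h^2/2$.
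By H\"older continuity, each score $u_k^\gamma(\cdot,j)$ varies by at most $Ch$ on a dyadic cube.
On each cube, let $\beta_k$ be a label with the highest score at the center.
Then
\[
u_k^\gamma(x_k,\gamma_k(x_k))-u_k^\gamma(x_k,\beta_k(x_k))\leq Ch\qquad\text{for all }x_k.
\]
In particular $M_k^\gamma\leq Ch$ wherever $\beta_k\neq\gamma_k$, and Lemma~\ref{lem:margin} gives $\dist(\beta,\gamma)\leq Ch$.

Replace $\gamma_k$ by $\beta_k$ one sensor at a time, keeping the table $r_\gamma$.
Throughout this process the scores stay within $Ch$ of $u^\gamma$.
By~\eqref{eq:score}, each replacement loses at most $Ch$ on a set of mass at most $Ch$.
Hence $D_J^*\geq D(\beta,r_\gamma)\geq D(\gamma)-Ch^2\geq D^*-C'h^2$.
\end{proof}

\end{document}
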